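\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,makecell,graphicx,hyperref}

\newcommand\A{\mathsf{A}}
\newcommand\C{\mathcal{C}}
\newcommand\D{\mathcal{D}}
\newcommand\G{\mathcal{G}}
\newcommand\HH{\mathcal{H}}
\newcommand\Z{\mathcal{Z}}
\newcommand\z{\boldsymbol{z}}
\newcommand\E{\mathbb{E}}
\newcommand\err{\mathrm{err}}
\newcommand\exc{\mathrm{exc}}
\newcommand\dis{\mathrm{dis}}
\newcommand\gap{\mathrm{gap}}
\newcommand\erm{\mathrm{ERM}}
\newcommand\repd{\mathrm{RepD}}
\newcommand\vc{\mathrm{VC}}
\newcommand\poi{\mathrm{Poi}}
\newcommand\cau{\mathrm{Cau}}
\newcommand\kl{\mathrm{KL}}
\newcommand\ind{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Cost of Privacy Is Additive:\\ Tight Bounds for Private Agnostic Learning with Any Bounded Loss}
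\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private learner has to generalize from its sample, and it has to fit that sample privately. For binary classification and for convex optimization, the optimal error is known to be the sum of these two costs. We prove that this holds for every proper agnostic learning problem with a bounded loss, under both pure and approximate differential privacy. We lose only universal constants, and we assume no uniform convergence, convexity or bound on the size of the class. The reason is that every empirical risk minimizer that is private with a small constant privacy parameter generalizes at the rate of the best non-private learner. It follows that the private sample complexity always has the form $N+P/\varepsilon$, where $N$ is the non-private sample complexity and $P$ does not depend on $\varepsilon$. We also extend the upper bound of Li, Wang and Ye in terms of the representation dimension to all bounded losses, and we show that additivity can fail for general improper learners.
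\end{abstract}

\section{Introduction}

Learning under Differential Privacy (DP)~\citep{dmns06,klnrs11} faces two separate obstacles. The sample is a noisy picture of the distribution, which limits every learner. In addition, the output may not depend strongly on any one example, which limits how well a private learner can fit even the sample itself. Each obstacle gives a lower bound on the sample complexity, and their sum is the \emph{trivial lower bound} for private learning.

Li, Wang and Ye~\citep{lwy24} showed that the trivial lower bound is nearly tight for binary classification under pure DP. They learn a class $\C$ to excess error $\alpha$ from $\widetilde O\big(\frac{\vc(\C)}{\alpha^2}+\frac{\repd(\C)}{\alpha\varepsilon}\big)$ examples, where $\repd$ is the representation dimension. They later obtained a result of the same kind for approximate DP~\citep{lwy25}. The optimal rates of private convex optimization are also sums of a statistical term and a privacy term~\citep{bftt19,afkt21}. The pattern is so common that Ghazi et al.~\citep{ghazi23} assume it when they state their general user-level bound. However, it is not a property of all statistical tasks. Uniformity testing on $k$ elements at constant distance requires $\Theta(\sqrt{k/\varepsilon}+1/\varepsilon)$ examples~\citep{asz18}, which can far exceed $\sqrt k+1/\varepsilon$. This raises our first question:
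\begin{quote}\centering
\emph{Is the trivial lower bound tight for every learning problem?}
\end{quote}

The natural place to ask this is the general setting of learning, where a class comes with an arbitrary bounded loss~\citep{haussler92,ssss10}. Wang, Lei and Fienberg~\citep{wlf16} proved that such a problem is privately learnable exactly when it has a private asymptotic empirical risk minimizer (ERM). They left the sample complexity open.

There are two general ways to show that a private ERM generalizes, and neither is tight. Uniform convergence can require far more examples than learning does, and it can fail altogether for a learnable problem~\citep{ssss10,feldman16}. Privacy itself bounds the generalization gap by $O(\varepsilon+\delta)$~\citep{dfhprr15,wlf16}, but this is useful only when $\varepsilon$ is as small as the target error. Meanwhile, the best non-private learner may rely on regularization, compression or online learning, and may be far from private. So we also ask:
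\begin{quote}\centering
\emph{Does a private ERM automatically generalize as well as the best non-private learner?}
\end{quote}

\subsection{Our Results}

We answer both questions positively. The loss takes values in $[0,1]$, errors are measured in expectation, and learners output a member of the class unless stated otherwise. Section~\ref{sec:pre} contains the definitions.

\paragraph*{Private ERMs Generalize Optimally.} Let $R(n)$ be the non-private minimax excess error with $n$ examples. There is a universal constant $C$ such that every $(\varepsilon,\delta)$-DP algorithm with $\varepsilon\le 1/C$ satisfies
\[
\text{excess error}\ \le\ 2\cdot(\text{empirical excess error})+R(\lfloor n/C\rfloor)+4\delta .
\]
The algorithm is not modified, and the non-private learner is never run. Its existence is enough. In particular, the private minimax error is the non-private minimax error plus the optimal error of private ERM, up to constants in the error and the sample size and an additive $O(\delta)$ (Theorem~\ref{thm:risk}).

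\paragraph*{Sample Complexity.} For every problem, the $\varepsilon$-DP sample complexity is
\[
\Theta\Big(N(\alpha)+\frac{P(\alpha)}{\varepsilon}\Big)\qquad\text{for all }0<\varepsilon\le1 .
\]
Here $N(\alpha)$ is the non-private sample complexity and $P(\alpha)$ is the cost of private ERM. The lower bound is for excess error $\alpha$, and the upper bound is for excess error $(1+\gamma)\alpha$ with any fixed $\gamma>0$. The same holds under approximate DP when the ratio $\delta/\varepsilon\le\alpha$ is held fixed (Theorem~\ref{thm:sample}). Thus there are only two regimes. Privacy costs a constant factor when $\varepsilon\ge P/N$, and it accounts for the whole sample complexity when $\varepsilon\le P/N$.

\paragraph*{Improper Learning.} We prove that the algorithm of~\citep{lwy24} works for every bounded loss, with the non-private proper sample complexity in place of $\vc(\C)/\alpha^2$ (Theorem~\ref{thm:rep}). Their item-level upper bound is the special case of binary classification. On the other hand, we construct a problem for which improper private learners need $\widetilde\Omega(1/\alpha)$ times as many examples as the trivial lower bound (Theorem~\ref{thm:counter}). Hence properness cannot simply be dropped from our main results.

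Table~\ref{tab:sum} compares these bounds with those that follow from earlier work.

\begin{table}[t]
\caption{Bounds for an arbitrary loss with values in $[0,1]$. Here $\erm(n)$ is the optimal error of $(\varepsilon,\delta)$-DP empirical risk minimization and $U(n)$ is the rate of uniform convergence. The first row assumes $\varepsilon\le1/C$. The upper bounds in the second row are for excess error $2\alpha$.}
\label{tab:sum}
\begin{center}
\resizebox{\columnwidth}{!}{%
\begin{tabular}{cccc}
\toprule
Quantity & Lower Bound & Previous Upper Bound & Our Upper Bound\\
\midrule
Excess error & $\max(R(n),\erm(6n))$ & \makecell{$\erm(n)+O(\varepsilon+\delta)$~\citep{wlf16}\\ or $\erm(n)+U(n)$} & \makecell{$R(\lfloor n/C\rfloor)+2\,\erm(n)+4\delta$\\(Theorem~\ref{thm:risk})}\\
\midrule
Sample complexity & $\Omega(N+P/\varepsilon)$ & \makecell{$O(P/\min(\varepsilon,\alpha))$\\(from~\citep{wlf16,bnsv15})} & \makecell{$O(N+P/\varepsilon)$\\(Theorem~\ref{thm:sample})}\\
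\bottomrule
\end{tabular}}
\end{center}
\end{table}

\subsection{Technical Overview}

The analysis in~\citep{lwy24} bounds the error of a hypothesis by the error of a concept plus a disagreement. The first part has low statistical complexity. The second part can be very complex, but it is small, so estimating it within a constant factor is enough. We show that \emph{every} learnable problem admits a decomposition of this kind, and that privacy supplies exactly the multiplicative estimate needed for the small part.

\paragraph*{From a Learner to a One-Sided Bound.} The optimism of a problem is the amount by which the minimum empirical error underestimates the minimum true error. We show that it is at most a constant times the minimax error. To do so, we run the learner on a randomly reweighted sample. The learner can do no better than optimizing against the posterior mean of this random distribution. A coupling shows that the posterior mean fluctuates at most half as much as the distribution itself. Hence half of the optimism is out of the learner's reach.

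\paragraph*{From a One-Sided Bound to a Decomposition.} Let $h$ be the output of the private algorithm. In the analysis, we reveal the loss of $h$ on about $k\ll n$ fresh examples, perturbed by Cauchy noise of scale $t$, and draw a new concept from the posterior. As $t$ decreases, these concepts approximate $h$ more closely and carry more information about it. We adapt the method of Liu and Zadik~\citep{lz26} to bound both quantities, summed over all scales, by the excess error of $h$ plus the optimism. Chaining then splits the loss of $h$ into a low-information part and a remainder with small $L_1$ norm.

\paragraph*{Closing the Argument.} Let $X$ be the expected excess error of $h$. The low-information part is calibrated to $k$ examples but tested on $n$ examples, so its generalization gap is $O(\sqrt{k/n})\cdot(X+R(k))$. By privacy, the gap of the remainder is $O(\varepsilon)\cdot(X+R(k))+2\delta$. When $k/n$ and $\varepsilon$ are small constants, the total coefficient of $X$ is below $1/2$, and we can solve for $X$.

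\subsection{Related Work}

For binary classification, pure private realizable learning is characterized by the representation dimension~\citep{bns19}. A characterization under approximate DP at constant accuracy appears in~\citep{ydl27}. The transformations of~\citep{bns15,abms20} turn realizable learners into agnostic ones, and the works~\citep{lwy24,lwy25} removed the factor $1/\varepsilon$ from the statistical term. All of these agnostic bounds use uniform convergence for the class. For convex losses, private ERM was studied in~\citep{bst14}, and optimal population rates were obtained later by analyzing particular algorithms~\citep{bftt19,afkt21}.

In the general setting, Shalev-Shwartz et al.~\citep{ssss10} proved that learnability forces the minimum empirical error to converge to the minimum true error, with a polynomial loss in the rate. Lemma~\ref{lem:optimism} is a version of this fact that loses only constants. Carmon, Livni and Yehudayoff~\citep{cly23} analyzed non-private ERMs for convex losses by splitting the loss into a linear part and a Bregman divergence. Their split and that of~\citep{lwy24} are the models for our decomposition.

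Decompositions into a chaining part and an $L_1$ part originate in Talagrand's program~\citep{talagrand21}. They were established for Bernoulli processes by Bednorz and Lata{\l}a~\citep{bl14} and for empirical processes by Bednorz and Martynek~\citep{bm22}. Building on~\citep{zadik26}, Liu and Zadik~\citep{lz26} gave a Bayesian proof of the Bernoulli theorem. The Cauchy channel, the absolute-deviation potential and the use of posterior samples in Section~\ref{sec:gen} are due to them. These theorems start from a bound on a symmetric process, which a learnable problem need not satisfy. We therefore prove one-sided, random-design versions of the two main inequalities of~\citep{lz26}. Generalization bounds through mutual information, and their combination with chaining, appear in~\citep{xr17,aav18}.

\section{Preliminaries}\label{sec:pre}

\paragraph*{Notation.} Examples come from a domain $\Z$, and $\D$ denotes a distribution on $\Z$. A dataset is a tuple $\z=(z_1,\dots,z_n)$. For $f:\Z\to\mathbb R$, we write $\D(f)$ for its mean under $\D$, $\z(f)$ for its average on $\z$, and $\|f\|_p$ for its norm in $L_p(\D)$. If $f$ is a random function that may depend on $\z\sim\D^n$, its generalization gap is
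\[
\gap(f)=\E[\D(f)-\z(f)].
\]
We write $I(\cdot\,;\cdot)$ for mutual information in nats. All hidden constants are universal unless indicated.

\begin{definition}[Differential Privacy~\citep{dmns06}]
An algorithm $\A$ is $(\varepsilon,\delta)$-DP if $\Pr[\A(\z)\in\mathcal O]\le e^\varepsilon\Pr[\A(\z')\in\mathcal O]+\delta$ for all events $\mathcal O$ and all $\z,\z'\in\Z^n$ that differ in one entry. When $\delta=0$ we call it $\varepsilon$-DP.
\end{definition}

\subsection{Learning}

A learning problem consists of a domain $\Z$, a class $\C$ whose members we call concepts, and a loss $\ell:\C\times\Z\to[0,1]$.\footnote{We take $\Z$ and $\C$ to be countable. This is used only for measurability and to approximate an algorithm by one with finitely many outputs.} Write $\ell_h=\ell(h,\cdot)$, and define
\[
\err_\D(h)=\D(\ell_h),\qquad \exc_\D(h)=\err_\D(h)-\inf_{c\in\C}\err_\D(c).
\]
The quantities $\err_{\z}$ and $\exc_{\z}$ refer in the same way to the uniform distribution on the entries of $\z$. The three minimax errors that we compare are
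\begin{align*}
R(n)&=\inf_{\A}\ \sup_{\D}\ \E_{\z\sim\D^n}[\exc_\D(\A(\z))],\\
R_{\varepsilon,\delta}(n)&=\inf_{\A\text{ is }(\varepsilon,\delta)\text{-DP}}\ \sup_{\D}\ \E_{\z\sim\D^n}[\exc_\D(\A(\z))],\\
\erm_{\varepsilon,\delta}(n)&=\inf_{\A\text{ is }(\varepsilon,\delta)\text{-DP}}\ \sup_{\z\in\Z^n}\ \E[\exc_{\z}(\A(\z))].
\end{align*}
Algorithms are randomized and have outputs in $\C$. An \emph{$\alpha$-learner} is an algorithm with expected excess error at most $\alpha$ on every $\D$. Let $N(\alpha)$ be the least sample size $n\ge1$ of an $\alpha$-learner, and let $N(\alpha,\varepsilon,\delta)$ be the least sample size of an $(\varepsilon,\delta)$-DP one.

Since $\E\inf_c\err_{\z}(c)\le\inf_c\err_\D(c)$, the output $h$ of any algorithm satisfies
\begin{equation}\label{eq:basic}
\E[\exc_\D(h)]\le\E[\exc_{\z}(h)]+\gap(\ell_h).
\end{equation}

\subsection{Tools from Differential Privacy}

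The next two lemmas are standard. The first is the in-expectation form of the generalization property of DP~\citep{dfhprr15}. The second is a variant of the resampling lemma of~\citep{bnsv15}. Appendix~\ref{app:pre} proves them in the form we use.

\begin{lemma}[Multiplicative Generalization]\label{lem:dpgen}
Let $f:\Z\to[-1,1]$ be the output of an $(\varepsilon,\delta)$-DP algorithm on $\z\sim\D^n$. Then $|\gap(f)|\le(e^\varepsilon-1)\,\E\|f\|_1+2\delta$.
\end{lemma}

\begin{lemma}[Resampling]\label{lem:resample}
Let $\A$ be an $(\varepsilon_0,\tau\varepsilon_0)$-DP $\alpha$-learner with sample size $n_0$, where $0<\varepsilon_0\le1$ and $\tau\ge0$. Let $n\ge2$ and $\varepsilon=6\varepsilon_0n_0/n\le1$. On input $\z\in\Z^n$, let $\A'$ run $\A$ on $n_0$ entries of $\z$ drawn uniformly with replacement. Then $\A'$ is $(\varepsilon,\tau\varepsilon)$-DP, and $\E[\exc_{\z}(\A'(\z))]\le\alpha$ for every $\z$.
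\end{lemma}

\begin{lemma}[The Exponential Mechanism~\citep{mt07}]\label{lem:exp}
Let $\G$ be finite, and suppose each score $q(\z,g)$ changes by at most $\Delta$ when one entry of $\z$ changes. Selecting $g\in\G$ with probability proportional to $\exp(-\varepsilon q(\z,g)/2\Delta)$ is $\varepsilon$-DP. The expected score is at most $\min_{g}q(\z,g)+2\Delta\ln|\G|/\varepsilon$.
\end{lemma}

\section{Learnability Bounds Optimism}\label{sec:opt}

Our only assumption on a problem is that it has a good learner, about which we know nothing else. In this section we turn that assumption into a statement about random samples.

It is convenient to let the sample size be a Poisson variable. Fix $\D$ and let $\eta=\inf_c\err_\D(c)$. For $K\sim\poi(\lambda)$ and independent examples $x_i\sim\D$, define the \emph{optimism}
\[
\omega_\D(\lambda)=\frac1\lambda\,\E\left[\sup_{c\in\C}\sum_{i=1}^K\big(\eta-\ell(c,x_i)\big)\right]\ \ge 0 .
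\]
Small optimism means that no concept looks much better on the sample than the true optimum. This is weaker than uniform convergence, because a very bad concept may still look as good as the optimum.

To bound the optimism, we give the examples $x_i$ independent exponential weights and run the learner on the resulting distribution. The number of examples available to the learner is then random, and it is occasionally too small. The following lemma lets us absorb this event without an additive error.

\begin{lemma}\label{lem:wrong}
Let $\A$ be an $r$-learner with sample size $k$. For any distributions $\D$ and $\D'$,
\[
\E_{\z\sim\D^k}[\exc_{\D'}(\A(\z))]\le(3^{k+1}+1)\,r .
\]
\end{lemma}

We use exponential weights for the following reason. Suppose the learner sees a point $s\ll1$ times on average. Then a fraction of about $s^j$ of the points is seen $j$ times, and each such point has posterior mean weight about $j+1$. The prior has more points than that at \emph{twice} this weight. Consequently, the prior dominates the posterior mean even after the fluctuations of the latter are doubled. This gives the main result of the section.

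\begin{lemma}[Optimism Bound]\label{lem:optimism}
For every $\D$ and every integer $k\ge1$, we have $\omega_\D(500k)\le4R(k)$.
\end{lemma}

\section{Generalization of Private Algorithms}\label{sec:gen}

We now bound the generalization gap of a private algorithm in terms of the optimism. Fix $\D$, a number $\lambda>0$, and a random concept $h$ with values in a finite set $\C_0\subseteq\C$.

For $t>0$, an \emph{observation of $h$ at scale $t$} is a list $O_t=((x_1,y_1),\dots,(x_K,y_K))$, where
\[
K\sim\poi(2\lambda),\qquad x_i\sim\D,\qquad y_i=\ell(h,x_i)-t\xi_i .
\]
Here each $\xi_i$ is standard Cauchy, and $h$, $K$, the $x_i$ and the $\xi_i$ are independent. A \emph{replica at scale $t$} is a concept $h'$ drawn, with fresh randomness, from the conditional law of $h$ given $O_t$. Let $\phi(u)=u^2/(1+u^2)$, and define
\[
d(t)=\E\left[\phi\left(\frac{\ell(h,x)-\ell(h',x)}{t}\right)\right],\qquad I(t)=I(h;O_t),
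\]
where $x\sim\D$ is independent of everything else. Thus $d(t)$ measures how well a replica approximates $h$, and $I(t)$ bounds how much it reveals about $h$.

The next two lemmas are our versions of Propositions 3.7 and 4.1 of Liu and Zadik~\citep{lz26}. For the first, we estimate $h$ with a rule that penalizes only overestimates of the responses $y_i$. This change is what allows the optimism to replace the Rademacher complexity.

\begin{lemma}[One-Sided Area Bound]\label{lem:area}
$\displaystyle\int_0^\infty d(t)\,dt\le4\pi\big(\E[\exc_\D(h)]+\omega_\D(\lambda)\big)$.
\end{lemma}

\begin{lemma}[Information Bound]\label{lem:info}
For every $t>0$ we have $I(t)\le I(2t)+6\lambda\,d(2t)$. Moreover, $I(t)\to0$ as $t\to\infty$.
\end{lemma}

Taking one replica at each scale of a suitable geometric sequence gives a chain of approximations to $h$.

\begin{lemma}\label{lem:chain}
Let $B=19\big(\E[\exc_\D(h)]+\omega_\D(\lambda)\big)$. There is a $\theta\in[1,2]$ with the following property. For $j\in\mathbb Z$, let $t_j=\theta2^{-j}$ and let $h_j$ be a replica at scale $t_j$. Then
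\[
\sum_{j\in\mathbb Z}t_j\,d(t_j)\le B\qquad\text{and}\qquad\sum_{j\in\mathbb Z}t_j\,I(h;h_j)\le6\lambda B .
\]
\end{lemma}

Now let $h$ be the output of a private algorithm. At each point $x$, we follow the values $\ell(h_j,x)$ from coarse scales to fine ones, and stop just before the first step that is longer than $3t_j$. The steps taken are bounded and carry little information about the dataset, so their total gap is $O(\sqrt{\lambda/n}\,B)$. What remains after stopping has $L_1$ norm $O(B)$. It is a post-processing of $h$, so Lemma~\ref{lem:dpgen} bounds its gap by $O(\varepsilon B+\delta)$. Together with Lemma~\ref{lem:optimism}, this proves our main technical result. We have not tried to optimize the constant.

\begin{theorem}\label{thm:gen}
Let $C_0=10^5$, $\varepsilon\le1$, $k\ge1$ and $n\ge500k$. For every learning problem, every $\D$ and every $(\varepsilon,\delta)$-DP algorithm $\A:\Z^n\to\C$, the output $h=\A(\z)$ on $\z\sim\D^n$ satisfies
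\[
\E[\err_\D(h)-\err_{\z}(h)]\ \le\ C_0\Big(\varepsilon+\sqrt{k/n}\Big)\Big(\E[\exc_\D(h)]+R(k)\Big)+2\delta .
\]
\end{theorem}

\section{The Additive Cost of Privacy}\label{sec:add}

The excess error appears on the right side of Theorem~\ref{thm:gen}, but its coefficient can be made smaller than $1/2$. Substituting into~\eqref{eq:basic} therefore bounds the excess error of any private ERM. In the other direction, resampling turns a private learner into a private ERM, as in~\citep{bnsv15,bftt19}.

\begin{theorem}\label{thm:risk}
There is a universal constant $C$ such that the following holds for every learning problem, $0<\varepsilon\le1/C$, $\delta\ge0$ and $n\ge C$. For every $\D$, the output $h$ of any $(\varepsilon,\delta)$-DP algorithm on $\z\sim\D^n$ satisfies
\[
\E[\exc_\D(h)]\le2\,\E[\exc_{\z}(h)]+R(\lfloor n/C\rfloor)+4\delta .
\]
Moreover,
\[
\max\big(R(n),\ \erm_{\varepsilon,\delta}(6n)\big)\ \le\ R_{\varepsilon,\delta}(n)\ \le\ R(\lfloor n/C\rfloor)+2\,\erm_{\varepsilon,\delta}(n)+4\delta .
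\]
\end{theorem}

Thus any bound on $R$ transfers to every private ERM, whether it was proved by stability, by a regret bound or by compression. The transfer has no computational cost.

We next describe how the sample complexity depends on $\varepsilon$. Resampling scales $\varepsilon$ and $\delta$ by the same factor, so we fix their ratio $\tau=\delta/\varepsilon$. Pure DP is the case $\tau=0$. Define the \emph{privacy coefficient}
\[
P_\tau(\alpha)=\inf_{0<\varepsilon\le1}\ \varepsilon\cdot N(\alpha,\varepsilon,\tau\varepsilon).
\]
This number measures only the difficulty of private ERM. Indeed, if $\rho>6P_\tau(\alpha)$, then Lemma~\ref{lem:resample} gives $\erm_{\rho/n,\tau\rho/n}(n)\le\alpha$ for all large $n$. Conversely, if this inequality holds for all large $n$, then Lemma~\ref{lem:dpgen} and~\eqref{eq:basic} give $P_\tau(\alpha')\le\rho$ for every $\alpha'>\alpha$.

A learner that nearly attains the infimum may have a tiny privacy parameter and an enormous sample size. We run it on a resample of a much smaller dataset. Its own guarantee then concerns only that dataset, but Theorem~\ref{thm:gen} shows that it generalizes.

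\begin{theorem}\label{thm:sample}
For every learning problem, $\alpha>0$, $0\le\tau\le\alpha$ and $\varepsilon,\gamma\in(0,1]$,
\begin{align*}
N(\alpha,\varepsilon,\tau\varepsilon)&\ge\frac12\left(N(\alpha)+\frac{P_\tau(\alpha)}{\varepsilon}\right),\\
N\big((1+\gamma)\alpha,\varepsilon,\tau\varepsilon\big)&\le O\left(\frac{N(\alpha)}{\gamma^2}+\frac{P_\tau(\alpha)}{\min(\varepsilon,\gamma)}\right).
\end{align*}
\end{theorem}

\paragraph*{User-Level DP.} Theorem~\ref{thm:sample} supplies the additive form assumed by Ghazi et al.~\citep{ghazi23}. Suppose each user holds $m$ examples, $\C$ is finite, and $\varepsilon,\delta>0$ are sufficiently small. Their Theorem~10 converts an $(\varepsilon',\delta')$-DP algorithm with sample size $n_1$ into a user-level $(\varepsilon,\delta)$-DP algorithm with $\widetilde O(\log(1/\delta)/\varepsilon+n_1/m)$ users and nearly the same success probability. Its parameters are $\varepsilon'=\varepsilon^2/\big(\log(1/\delta)\sqrt{m\log(m/\delta)}\big)$ and $\delta'=\Theta\big(\delta\varepsilon/(m\log(1/\delta))\big)$. Take $\tau=\min(\alpha,\delta'/\varepsilon')$. By Markov's inequality, for every bounded loss,
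\[
\frac1\varepsilon+\frac{N(\alpha)}{m}+\frac{P_\tau(\alpha)}{\sqrt m\,\varepsilon^2}
\]
users suffice, up to logarithmic factors, for excess error $O(\alpha)$ with constant probability. We do not claim that the last term is tight.

\section{Improper Learning}\label{sec:improper}

In this section the loss is defined on a larger countable set $\HH\supseteq\C$. An improper learner may output any member of $\HH$, while its excess error is still measured against $\C$. As before, $N(\alpha)$ is the sample complexity of non-private \emph{proper} learning.

Define the disagreement $\dis_\D(c,g)=\|\ell_c-\ell_g\|_1$, and let $\dis_{\z}$ be its empirical version. For binary classification this is the usual disagreement. Following~\citep{bns19}, let $\repd_\alpha(\C)$ be the least $d$ for which there is a random nonempty set $\G\subseteq\HH$ of size at most $e^d$ with the following property. For every $c\in\C$ and every $\D$, with probability at least $1-\alpha$ some $g\in\G$ has $\dis_\D(c,g)\le\alpha$.

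The algorithm of Li, Wang and Ye~\citep{lwy24} draws $\G$ and applies the exponential mechanism to it with the score
\begin{equation}\label{eq:score}
q(\z,g)=\inf_{c\in\C}\big(\err_{\z}(c)+\dis_{\z}(c,g)\big).
\end{equation}
Their analysis uses uniform convergence for $\C$, which we can avoid. The concept nearest to the output is a post-processing of a private algorithm, and it is an approximate ERM. So Theorem~\ref{thm:risk} applies to it.

\begin{theorem}\label{thm:rep}
Let $0<\alpha\le1/2$ and $0<\varepsilon\le1$. For every bounded loss, there is an $\varepsilon$-DP improper $O(\alpha)$-learner with sample size
\[
O\left(N(\alpha)+\frac{\repd_\alpha(\C)+\ln(1/\alpha)}{\alpha\varepsilon}\right).
\]
\end{theorem}

For binary classes, $N(\alpha)=O(\vc(\C)/\alpha^2)$ and $\repd_\alpha(\C)=\widetilde O(\repd(\C))$~\citep{bns19}, so we recover the item-level bound of~\citep{lwy24}.

One might hope that Theorem~\ref{thm:sample} remains true when all learners in it are improper. It does not. Improper hypotheses can offer a statistical shortcut that is too revealing for a private learner to use. In the next theorem, additivity would predict $\widetilde O(1/\alpha^2)$ examples at $\varepsilon=1$.

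\begin{theorem}\label{thm:counter}
Fix $b\ge1$. For every sufficiently small $\alpha$, there is a problem with finite $\Z$ and finite $\C\subseteq\HH$ such that:
\begin{enumerate}
\item There is an improper $\alpha$-learner with sample size $O(\ln(1/\alpha)/\alpha^2)$.
\item For every $\varepsilon\le\alpha/4$, there is an $\varepsilon$-DP $\alpha$-learner with sample size $O(1/(\alpha^2\varepsilon))$.
\item Every $1$-DP improper $b\alpha$-learner has sample size at least $1/(1000b^2\alpha^3)$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

We have shown that proper private learning with a bounded loss splits into two independent problems: learning without privacy, and minimizing the empirical error with privacy. The optimal error and the optimal sample size are determined by these two, up to universal constants. Theorem~\ref{thm:sample} covers all $\varepsilon\le1$, but our statement about \emph{every} private ERM requires $\varepsilon$ to be below a small constant. We do not know whether it holds for each fixed $\varepsilon$ with constants depending on $\varepsilon$. It would also be interesting to treat unbounded losses, and to determine for which improper problems the cost of privacy is additive.

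\newpage
\appendix

\section{Additional Preliminaries}\label{app:pre}

\subsection{Poisson Samples and the Cauchy Distribution}

If $K\sim\poi(\mu)$ and $g\ge0$, then
\begin{equation}\label{eq:poi}
\E[K\,g(K-1)]=\mu\,\E[g(K)].
\end{equation}
We also use Poisson splitting. If a Poisson number of i.i.d.\ points receive independent marks, then the points with different marks form independent Poisson samples.

Let $\cau(a,t)$ be the law of $a+t\xi$, where $\xi$ has density $1/(\pi(1+\xi^2))$. Adding an independent $\cau(0,t)$ variable turns $\cau(a,t)$ into $\cau(a,2t)$. We have~\citep{cn19}
\begin{equation}\label{eq:kl}
\kl\big(\cau(a,t)\,\|\,\cau(a',t)\big)=\ln\left(1+\frac{(a-a')^2}{4t^2}\right).
\end{equation}

\subsection{Information and Concentration Bounds}

For random variables $h,y$ and any law $Q$ for which the first term on the right is finite,
\begin{equation}\label{eq:comp}
I(h;y)=\E\,\kl(P_{y\mid h}\,\|\,Q)-\kl(P_y\,\|\,Q).
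\end{equation}
If $h_1,\dots,h_j$ are conditionally independent given $h$, then $I(h;h_1,\dots,h_j)\le\sum_lI(h;h_l)$.

\begin{lemma}\label{lem:dv}
Let $u$ be a random function from a finite family, jointly distributed with $\z\sim\D^n$. If $\beta>0$ and $\beta|u|\le1$ everywhere, then
\[
\gap(u)\le\beta\,\E\|u\|_2^2+\frac{I(\z;u)}{\beta n}.
\]
\end{lemma}
\begin{proof}
Let $\Gamma(\z,u)=\beta n(\D(u)-\z(u))-\beta^2n\|u\|_2^2$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, every fixed $u$ satisfies $\D(e^{-\beta u})\le\exp(-\beta\D(u)+\beta^2\|u\|_2^2)$. Hence $\E\,e^{\Gamma(\z',u)}\le1$ when $\z'\sim\D^n$ is independent of $u$. The Donsker--Varadhan inequality gives $\E\,\Gamma(\z,u)\le I(\z;u)$.
\end{proof}

The following consequence of Haussler's relative deviation bound is used only for Theorem~\ref{thm:rep}.

\begin{lemma}[\citep{haussler92}]\label{lem:haussler}
There is a universal constant $C'$ such that the following holds for $0<\alpha\le1/2$. Let $\mathcal F$ be a countable class of functions $\Z\to[0,1]$ that has a $2\alpha$-cover of size at most $e^{d}$ in the $L_1$ norm of every distribution. If $n\ge C'(d+\ln(1/\alpha))/\alpha$, then with probability at least $1-\alpha$ over $\z\sim\D^n$, every $f\in\mathcal F$ satisfies $\D(f)\le3\z(f)+C'\alpha$.
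\end{lemma}

\subsection{Proof of Lemma~\ref{lem:dpgen}}

\begin{proof}
First suppose $f\ge0$, and put $a=\E[\D(f)]$ and $a'=\E[\z(f)]$. Let $f^{(i)}$ be the output when $z_i$ is replaced by a fresh example. Then $a=\E[f^{(i)}(z_i)]$ for every $i$. Apply the definition of DP to the event that the output exceeds $v$ at $z_i$, integrate over $v\in[0,1]$, and average over the data and $i$. This gives $a\le e^\varepsilon a'+\delta$ and $a'\le e^\varepsilon a+\delta$. Hence $|a-a'|\le(e^\varepsilon-1)a+\delta$. For general $f$, apply this to its positive and negative parts.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:resample}}

\begin{proof}
The resample $\boldsymbol y$ is i.i.d.\ from the empirical distribution of $\z$, which gives the accuracy claim.

For privacy, fix an event $\mathcal O$ and let $p(\boldsymbol y)=\Pr[\A(\boldsymbol y)\in\mathcal O]+\tau$. Since $1+\varepsilon_0\le e^{\varepsilon_0}$, changing one entry of $\boldsymbol y$ changes $p$ by a factor of at most $e^{\varepsilon_0}$. Let $\z$ and $\z'$ differ at index $i$, and let $J$ be the number of times that $i$ is drawn. Form $\boldsymbol y^0$ by redrawing each of these $J$ indices uniformly from the other $n-1$. Then $\boldsymbol y^0$ is independent of $J$, its law is the same under $\z$ and $\z'$, and
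\[
e^{-\varepsilon_0J}p(\boldsymbol y^0)\le p(\boldsymbol y)\le e^{\varepsilon_0J}p(\boldsymbol y^0).
\]
We have $\E\,e^{\varepsilon_0J}\le\exp(n_0(e^{\varepsilon_0}-1)/n)\le e^{\varepsilon/3}$, and $\E\,e^{-\varepsilon_0J}\ge e^{-\varepsilon/6}$ by Jensen's inequality. Therefore
\[
\Pr[\A'(\z)\in\mathcal O]+\tau\le e^{\varepsilon/2}\big(\Pr[\A'(\z')\in\mathcal O]+\tau\big).
\]
The claim follows from $e^{\varepsilon/2}-1\le\varepsilon$.
\end{proof}

\section{Proofs from Section~\ref{sec:opt}}

\subsection{Proof of Lemma~\ref{lem:wrong}}

\begin{proof}
Let $\D_v=(1-v)\D+v\D'$. Let $g$ and $g'$ be the outputs of $\A$ on samples from $\D$ and $\D'$, respectively. Pointwise we have $\D^k\le3^k\D_{2/3}^k$ and $(\D')^k\le3^k\D_{1/3}^k$. Excess errors are nonnegative, so
\[
\E[\exc_{\D_{2/3}}(g)]\le3^kr\qquad\text{and}\qquad\E[\exc_{\D_{1/3}}(g')]\le3^kr .
\]
The function $\psi(v)=\E[\err_{\D_v}(g)]-\E[\err_{\D_v}(g')]$ is affine, with $\psi(2/3)\le3^kr$ and $\psi(1/3)\ge-3^kr$. Thus $\psi(1)=2\psi(2/3)-\psi(1/3)\le3^{k+1}r$. Finally, $\E[\exc_{\D'}(g)]=\psi(1)+\E[\exc_{\D'}(g')]\le(3^{k+1}+1)r$.
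\end{proof}

\subsection{Proof of Lemma~\ref{lem:optimism}}

\begin{proof}
Fix $r>R(k)$ and an $r$-learner $\A$ with sample size $k$. Put $\lambda=500k$ and $s=1/100$. For a finite measure $M$ on $\Z$ with total mass $|M|$, define
\[
F(M)=\inf_{c\in\C}\int(\ell_c-\eta)\,dM .
\]
This is an infimum of linear functions of $M$, so it is concave. Also $|F(M)|\le|M|$ and $F(\lambda\D)=0$.

Let $K\sim\poi(\lambda)$, let $x_i\sim\D$, and let $w_i$ be exponential with mean $1$, all independent. Write $[x]$ for the unit mass at $x$, and set $M=\sum_{i\le K}w_i[x_i]$. Jensen's inequality over the weights gives
\[
\lambda\,\omega_\D(\lambda)=-\E F\Big(\sum_{i\le K}[x_i]\Big)\le-\E F(M).
\]
So it suffices to prove that $\E F(M)\ge-4\lambda r$.

\paragraph*{Running the learner.} Give point $i$ a mark $N_i\sim\poi(sw_i)$, independently given the weights. Let $T$ list $N_i$ copies of each $x_i$ in uniformly random order. Given $M$ and the length $|T|$, the entries of $T$ are i.i.d.\ from $M/|M|$. If $|T|\ge k$, let $g$ be the output of $\A$ on the first $k$ entries. Otherwise, let $g$ be its output on $k$ fresh examples from $\D$.

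The difference $\int(\ell_g-\eta)\,dM-F(M)$ equals $|M|\cdot\exc_{M/|M|}(g)$, or $0$ if $M=0$. By Lemma~\ref{lem:wrong}, its expectation is at most
\[
r\,\E|M|+3^{k+1}r\,\E\big[|M|\,\ind[|T|<k]\big].
\]
We have $\E|M|=\lambda$. Let $\rho=\E\,2^{-N_1}=1/(1+s/2)=200/201$. Using $\ind[|T|<k]\le2^{k-1-|T|}$ and~\eqref{eq:poi},
\[
\E\big[|M|\,\ind[|T|<k]\big]\le2^{k-1}\,\E\sum_{i\le K}w_i\prod_{l\ne i}2^{-N_l}=2^{k-1}\,\E[K\rho^{K-1}]=2^{k-1}\lambda e^{-\lambda/201}.
\]
Since $e^{500/201}>12$ and $3^{k+1}2^{k-1}\le12^k$, we obtain
\begin{equation}\label{eq:learner}
\E\int(\ell_g-\eta)\,dM\le\E F(M)+2\lambda r .
\end{equation}

\paragraph*{The posterior mean.} Direct integration gives
\[
p_j:=\Pr[N_1=j]=\frac{s^j}{(1+s)^{j+1}},\qquad a_j:=\E[w_1\mid N_1=j]=\frac{j+1}{1+s}.
\]
Let $\bar a=\sum_{j\ge1}p_ja_j$. Condition on the multiset of pairs $(x_i,N_i)$ with $N_i\ge1$. By Poisson splitting, the points with mark $0$ are independent of this multiset. Their locations have law $\D$, and their expected total weight is $\lambda(1-\bar a)$. So the conditional mean of $M$ is
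\[
\overline M=\sum_{i:N_i\ge1}a_{N_i}[x_i]+\lambda(1-\bar a)\D .
\]
The concept $g$ is computed from the multiset and independent randomness. Hence the left side of~\eqref{eq:learner} equals $\E\int(\ell_g-\eta)\,d\overline M$, and
\begin{equation}\label{eq:post}
\E F(\overline M)\le\E F(M)+2\lambda r .
\end{equation}

\paragraph*{Doubling the fluctuations.} We now mark the same points in a second way. The intervals $U_j=[2a_j-\frac12,2a_j+\frac12)$ for $j\ge1$ are disjoint. If $w_i\in U_j$, set $N_i'=j$ with probability $p_je^{w_i}$. In all other cases set $N_i'=0$. This is a valid probability, since
\[
p_je^{w}\le100^{-j}e^{2j+5/2}\le e^{9/2}/100<1\qquad\text{for }w\in U_j .
\]
The weight has density $e^{-w}$. So a point receives mark $j\ge1$ with probability exactly $p_j$, and its weight is then uniform on $U_j$, with mean $2a_j$. As before, the conditional mean of $M$ given the multiset of pairs $(x_i,N_i')$ with $N_i'\ge1$ is
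\[
M'=\sum_{i:N'_i\ge1}2a_{N'_i}[x_i]+\lambda(1-2\bar a)\D .
\]
The two multisets have the same law, so $\overline M$ has the law of $(M'+\lambda\D)/2$. By concavity and then Jensen's inequality,
\[
\E F(\overline M)\ge\tfrac12\E F(M')+\tfrac12F(\lambda\D)\ge\tfrac12\E F(M).
\]
Together with~\eqref{eq:post}, this gives $\E F(M)\ge-4\lambda r$. Letting $r$ decrease to $R(k)$ finishes the proof.
\end{proof}

\section{Proofs from Section~\ref{sec:gen}}

\subsection{Proof of Lemma~\ref{lem:area}}

\begin{proof}
Use the same $h$, $K$, $x_i$ and $\xi_i$ for all scales. Write $(v)_+=\max(v,0)$ and $\Delta_i(c)=\ell(c,x_i)-\ell(h,x_i)$. Let $\hat c_t$ be the first concept, in a fixed ordering of $\C_0$, that minimizes
\[
\sum_{i\le K}\big(\ell(c,x_i)-y_i\big)_+=\sum_{i\le K}\big(t\xi_i+\Delta_i(c)\big)_+ .
\]
Put $b_i=\ind[\xi_i>0]$ and $\hat b_i(t)=\ind[\ell(\hat c_t,x_i)>y_i]$. We regard $\hat b_i(t)$ as a guess of $b_i$ computed from $O_t$. The total cost of the wrong guesses is
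\[
L(t)=\sum_{i\le K}|\xi_i|\,\ind[\hat b_i(t)\ne b_i].
\]
We bound the integral of $\E L(t)$ from above, and $\E L(t)$ itself from below.

\paragraph*{Upper bound.} Define
\[
\Psi(t)=\sum_{i\le K}(t\xi_i)_+-\min_{c\in\C_0}\sum_{i\le K}\big(t\xi_i+\Delta_i(c)\big)_+ .
\]
This function is continuous and piecewise linear with finitely many pieces. Taking $c=h$ shows that $\Psi(0)=0$. At all but finitely many $t$,
\[
\Psi'(t)=\sum_{i\le K}\xi_i\big(b_i-\hat b_i(t)\big)=L(t).
\]
Since $(t\xi_i+\Delta)_+\ge b_i(t\xi_i+\Delta)=(t\xi_i)_++b_i\Delta$, for every $t$ we have
\[
\Psi(t)\le\max_{c\in\C_0}\sum_{i\le K}-b_i\Delta_i(c)\le\sum_{i\le K}b_i\big(\ell(h,x_i)-\eta\big)+\sup_{c\in\C}\sum_{i\le K}b_i\big(\eta-\ell(c,x_i)\big).
\]
The points with $b_i=1$ form a sample of size $\poi(\lambda)$ from $\D$ that is independent of $h$. By Tonelli's theorem,
\begin{equation}\label{eq:areaup}
\int_0^\infty\E L(t)\,dt\le\lambda\big(\E[\exc_\D(h)]+\omega_\D(\lambda)\big).
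\end{equation}

\paragraph*{Lower bound.} Fix $t$. By symmetry and~\eqref{eq:poi}, $\E L(t)$ is $2\lambda$ times the expected cost of one extra independent pair $(x,\ell(h,x)-t\xi)$ appended to $O_t$. Condition on $O_t$ and $x$. The guess for the extra pair is then a function $G$ of its response. If $\ell(h,x)=a$, its expected cost is
\[
\mathrm{cost}(a)=\E_\xi\Big[|\xi|\,\ind\big[G(a-t\xi)\ne\ind[\xi>0]\big]\Big].
\]
Let $a<a'$ and $u=(a'-a)/t$. For $0<v<u$, the response $a+tv$ arises from $a$ with $\xi=-v$, and from $a'$ with $\xi=u-v$. These have opposite signs, so $G$ is wrong in one of the two cases. The Cauchy density is at least $1/(\pi(1+u^2))$ on $[-u,u]$. Therefore
\[
\mathrm{cost}(a)+\mathrm{cost}(a')\ge\int_0^u\frac{\min(v,u-v)}{\pi(1+u^2)}\,dv=\frac{\phi(u)}{4\pi}.
\]
Given $O_t$ and $x$, the values $\ell(h,x)$ and $\ell(h',x)$ are i.i.d. Averaging the last inequality over them shows that the expected cost of the extra pair is at least $d(t)/(8\pi)$. Hence $\E L(t)\ge\lambda d(t)/(4\pi)$, and~\eqref{eq:areaup} gives the lemma.
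\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}

\begin{proof}
Apply~\eqref{eq:comp}, with $Q$ the law of an observation whose responses are pure noise. By~\eqref{eq:kl}, $I(t)\le2\lambda\ln(1+1/(4t^2))$, which tends to $0$.

Next consider a single response. Let $h$ have any law on $\C_0$, and let $v=v(h)\in[0,1]$. Let $y\sim\cau(v,t)$, and obtain $\tilde y$ by adding independent $\cau(0,t)$ noise to $y$. Fix any real $a$ and put $u=(v-a)/(2t)$. By~\eqref{eq:comp} and~\eqref{eq:kl},
\begin{align*}
I(h;y)&=\E\ln(1+u^2)-\kl\big(P_y\,\|\,\cau(a,t)\big),\\
I(h;\tilde y)&=\E\ln(1+u^2/4)-\kl\big(P_{\tilde y}\,\|\,\cau(a,2t)\big).
\end{align*}
The first divergence is at least the second, by data processing. Therefore
\begin{equation}\label{eq:scalar}
I(h;y)-I(h;\tilde y)\le\E\ln\left(1+\frac{3u^2}{4+u^2}\right)\le3\,\E\,\phi\left(\frac{v-a}{2t}\right).
\end{equation}

Now condition on $K=m$, which does not change the law of $h$. Let $y_i$ be the responses at scale $t$, and obtain responses $\tilde y_i$ at scale $2t$ by adding independent noise as above. Define the hybrids
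\[
H_i=(x_1,\dots,x_m,\ y_1,\dots,y_i,\ \tilde y_{i+1},\dots,\tilde y_m),\qquad 0\le i\le m .
\]
Fix $i\ge1$. Let $W$ consist of all the $x_l$, the $y_l$ with $l<i$, and the $\tilde y_l$ with $l\ne i$. Revealing $\tilde y_l$ in addition to $y_l$ reveals only independent noise, so
\[
I(h;H_i)-I(h;H_{i-1})=I(h;y_i\mid W)-I(h;\tilde y_i\mid W).
\]
Inequality~\eqref{eq:scalar} holds conditionally on each value of $W$, with $v=\ell(h,x_i)$ and any $a$. Average it over $a=\ell(h',x_i)$, where $h'$ is drawn from the posterior of $h$ given the $m-1$ pairs $(x_l,\tilde y_l)$ with $l\ne i$. This is allowed because these pairs are part of $W$. The example $x_i$ is independent of $(h,h')$. So the difference above is at most $3d_{m-1}(2t)$, where $d_{m-1}$ denotes the quantity $d$ conditioned on $K=m-1$.

Summing over $i$, averaging over $K$ and using~\eqref{eq:poi}, we conclude that
\[
I(t)-I(2t)\le3\,\E[K\,d_{K-1}(2t)]=6\lambda\,d(2t).\qedhere
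\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}

\begin{proof}
A change of variables in each term gives
\[
\int_1^2\sum_{j\in\mathbb Z}\theta2^{-j}d(\theta2^{-j})\,\frac{d\theta}{\theta}=\int_0^\infty d(t)\,dt .
\]
Since $4\pi/\ln2<19$, Lemma~\ref{lem:area} shows that some $\theta$ satisfies the first inequality. By data processing and Lemma~\ref{lem:info}, $I(h;h_j)\le I(t_j)\le6\lambda\sum_{l<j}d(t_l)$. Multiply by $t_j$ and sum over $j$. The second inequality follows because $\sum_{j>l}t_j=t_l$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

\begin{proof}
We may assume that $\A$ has finitely many outputs. Indeed, replacing all outputs outside a finite set by a fixed concept preserves privacy. As the set increases to $\C$, both sides of the claimed inequality converge by bounded convergence.

Let $\lambda=500k$ and $\kappa=\sqrt{\lambda/n}\le1$. Apply Lemma~\ref{lem:chain} to $h=\A(\z)$, and write $d_j=d(t_j)$. Generate the replicas $h_j$ from $h$ with independent randomness, using a fresh observation for each $j$. This procedure depends on $\D$ and on the law of $h$, which are fixed, but it does not look at $\z$. Thus the replicas are a post-processing of $h$, and they are conditionally independent given $h$.

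\paragraph*{The decomposition.} Write $f=\ell_h$ and $f_j=\ell_{h_j}$, and fix an integer $J\ge1$. For $x\in\Z$, let $\sigma(x)$ be the largest $j\in\{-J,\dots,J\}$ such that
\[
|f_l(x)-f_{l-1}(x)|\le3t_l\qquad\text{for all }-J<l\le j .
\]
Define $u_j(x)=(f_j(x)-f_{j-1}(x))\,\ind[\sigma(x)\ge j]$ and $w(x)=f(x)-f_{\sigma(x)}(x)$. Then
\begin{equation}\label{eq:decomp}
f=f_{-J}+\sum_{j=-J+1}^Ju_j+w .
\end{equation}
We bound the gaps of the three parts separately.

\paragraph*{The first term.} By Lemma~\ref{lem:chain}, $I(\z;f_{-J})\le I(h;h_{-J})\le6\lambda B/t_{-J}$, which tends to $0$ as $J\to\infty$. Lemma~\ref{lem:dv} with arbitrarily small $\beta$ gives $\limsup_{J\to\infty}\gap(f_{-J})\le0$.

\paragraph*{The increments.} We have $|u_j|\le3t_j$, and also
\[
|u_j|\le\min(|f-f_j|,3t_j)+\min(|f-f_{j-1}|,3t_j).
\]
For all real $v$ and all $a,t>0$, it holds that $\min(v^2,a^2)\le(a^2+t^2)\,\phi(v/t)$. Use this with $a=3t_j$, once with $t=t_j$ and once with $t=t_{j-1}=2t_j$. We get $\E\|u_j\|_2^2\le20t_j^2d_j+26t_j^2d_{j-1}$, and hence
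\[
\sum_j\frac{\E\|u_j\|_2^2}{t_j}\le20B+13B=33B .
\]
The function $u_j$ is determined by $h_{-J},\dots,h_j$. By data processing and conditional independence, $I(\z;u_j)\le\sum_{l\le j}I(h;h_l)$. Since $\sum_{j\ge l}t_j=2t_l$, Lemma~\ref{lem:chain} gives
\[
\sum_jt_j\,I(\z;u_j)\le12\lambda B .
\]
Now apply Lemma~\ref{lem:dv} to $u_j$ with $\beta=\kappa/(3t_j)$ and sum over $j$:
\[
\sum_j\gap(u_j)\le\frac\kappa3\cdot33B+\frac{3}{\kappa n}\cdot12\lambda B=47\kappa B .
\]

\paragraph*{The remainder.} Fix $x$, and call $j\in\{-J,\dots,J\}$ bad if $|f(x)-f_j(x)|>t_j$. If neither $l-1$ nor $l$ is bad, then $|f_l(x)-f_{l-1}(x)|\le3t_l$. So if no index is bad, then $\sigma(x)=J$ and $|w(x)|\le t_J$.

Otherwise, let $\nu$ be the first bad index. We have $\nu>-J$ because $t_{-J}\ge1$, and $\sigma(x)\ge\nu-1$. Since $\phi(u)\ge1/2$ for $|u|\ge1$,
\[
|w(x)|\le|f(x)-f_{\nu-1}(x)|+\sum_{l\ge\nu}3t_l\le8t_\nu\le16\,t_\nu\,\phi\left(\frac{f(x)-f_\nu(x)}{t_\nu}\right).
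\]
The two cases give $\E\|w\|_1\le t_J+16\sum_jt_jd_j\le t_J+16B$. The function $w$ takes values in $[-1,1]$ and is a post-processing of $h$. By Lemma~\ref{lem:dpgen},
\[
\gap(w)\le(e^\varepsilon-1)(t_J+16B)+2\delta .
\]

Insert the three bounds into~\eqref{eq:decomp} and let $J\to\infty$. Using $e^\varepsilon-1\le2\varepsilon$, we obtain
\[
\gap(\ell_h)\le\big(47\sqrt{500k/n}+32\varepsilon\big)B+2\delta .
\]
Lemma~\ref{lem:optimism} gives $B\le76(\E[\exc_\D(h)]+R(k))$. Since $76\cdot47\sqrt{500}<10^5$, the theorem follows.
\end{proof}

\section{Proofs from Section~\ref{sec:add}}

\subsection{Proof of Theorem~\ref{thm:risk}}

\begin{proof}
Let $C=16C_0^2$ and $k=\lfloor n/C\rfloor$, so that $C_0(\varepsilon+\sqrt{k/n})\le1/2$. Put $X=\E[\exc_\D(h)]$. By~\eqref{eq:basic} and Theorem~\ref{thm:gen},
\[
X\le\E[\exc_{\z}(h)]+\tfrac12(X+R(k))+2\delta .
\]
Solving for $X$ proves the first claim. Applying it to algorithms whose empirical excess error approaches $\erm_{\varepsilon,\delta}(n)$ gives the upper bound on $R_{\varepsilon,\delta}(n)$.

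The inequality $R(n)\le R_{\varepsilon,\delta}(n)$ holds by definition. Finally, Lemma~\ref{lem:resample} with $\tau=\delta/\varepsilon$ turns an $(\varepsilon,\delta)$-DP $\alpha$-learner with sample size $n$ into an $(\varepsilon,\delta)$-DP algorithm on $6n$ examples with expected empirical excess error at most $\alpha$. Hence $\erm_{\varepsilon,\delta}(6n)\le R_{\varepsilon,\delta}(n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}

\begin{proof}
By definition, $N(\alpha,\varepsilon,\tau\varepsilon)$ is at least $N(\alpha)$ and at least $P_\tau(\alpha)/\varepsilon$. This gives the lower bound.

For the upper bound, assume that $k=N(\alpha)$ and $P_\tau(\alpha)$ are finite. Let $\varepsilon_1=\min(\varepsilon,\gamma/(8C_0))$, and let $n$ be the least integer with
\[
n>\max\left(\frac{64C_0^2k}{\gamma^2},\ \frac{6P_\tau(\alpha)}{\varepsilon_1}\right).
\]
By the definition of $P_\tau$, there is an $(\varepsilon_0,\tau\varepsilon_0)$-DP $\alpha$-learner with sample size $n_0$ such that $\varepsilon_0\le1$ and $6\varepsilon_0n_0/n\le\varepsilon_1$. Lemma~\ref{lem:resample} turns it into an $(\varepsilon_1,\tau\varepsilon_1)$-DP algorithm on $n$ examples with expected empirical excess error at most $\alpha$. This algorithm is in particular $(\varepsilon,\tau\varepsilon)$-DP.

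Let $X$ be its expected excess error on an arbitrary $\D$. We have $R(k)\le\alpha$, $C_0(\varepsilon_1+\sqrt{k/n})\le\gamma/4$ and $2\tau\varepsilon_1\le\gamma\alpha/4$. So~\eqref{eq:basic} and Theorem~\ref{thm:gen} give $X\le\alpha+\frac\gamma4(X+2\alpha)$. Therefore
\[
X\le\frac{1+\gamma/2}{1-\gamma/4}\,\alpha\le(1+\gamma)\alpha .\qedhere
\]
\end{proof}

\section{Proofs from Section~\ref{sec:improper}}

\subsection{Proof of Theorem~\ref{thm:rep}}

\begin{proof}
Let $d=\repd_\alpha(\C)$ and $\varepsilon_1=\min(\varepsilon,1/C)$, with $C$ from Theorem~\ref{thm:risk}. Let $n$ be a sufficiently large constant multiple of the stated bound. Draw $\G$, and select $g\in\G$ by the $\varepsilon_1$-DP exponential mechanism with the score~\eqref{eq:score} and $\Delta=2/n$. This algorithm is $\varepsilon$-DP.

Fix $\z$ and a concept $c$ with $\exc_{\z}(c)\le\alpha$. Apply the defining property of $\G$ to $c$ and the empirical distribution of $\z$. It gives $\E\min_{g'\in\G}\dis_{\z}(c,g')\le2\alpha$. By Lemma~\ref{lem:exp},
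\[
\E\Big[q(\z,g)-\inf_{c\in\C}\err_{\z}(c)\Big]\le4\alpha .
\]
The expression in brackets is at least $\exc_{\z}(g)$, by the triangle inequality. It is also at least $\inf_c\dis_{\z}(c,g)$. So both of these have expectation at most $4\alpha$.

We next pass to the true disagreement. Under any distribution, consider a set of concepts with pairwise disagreement above $2\alpha$. Each of them is within $\alpha$ of a member of $\G$ with probability at least $1/2$, and no member of $\G$ is within $\alpha$ of two of them. So the set has at most $2e^d$ elements, and a maximal such set is a $2\alpha$-cover of $\C$. Hence, for each fixed $\G$, the class $\{|\ell_c-\ell_{g'}|:c\in\C,\ g'\in\G\}$ has $2\alpha$-covers of size at most $2e^{2d}$. Lemma~\ref{lem:haussler} now gives $\E\inf_c\dis_\D(c,g)=O(\alpha)$.

For the analysis, map $g$ to a concept $h$ with $\dis_\D(h,g)\le\inf_c\dis_\D(c,g)+\alpha$, by a rule that depends only on $\D$. The pair $(g,h)$ is $\varepsilon_1$-DP, and $\E[\dis_\D(h,g)]=O(\alpha)$. Applying Lemma~\ref{lem:dpgen} to $|\ell_h-\ell_g|$ gives $\E[\dis_{\z}(h,g)]=O(\alpha)$. Therefore $\E[\exc_{\z}(h)]=O(\alpha)$.

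Since $\lfloor n/C\rfloor\ge N(\alpha)$, Theorem~\ref{thm:risk} gives $\E[\exc_\D(h)]=O(\alpha)$. The result follows from $\exc_\D(g)\le\exc_\D(h)+\dis_\D(h,g)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}

\begin{proof}
Let $L=\lceil1/\alpha\rceil$, $Q=100\cdot2^L$ and $m=L^4$. Take $\Z=\{0,1\}^Q$ and $\C=\{1,\dots,Q\}$. The set $\HH$ consists of $\C$ and of all $m$-element subsets $S\subseteq\C$, which we call lists. The losses are
\[
\ell(j,z)=\frac14+\frac34z(j),\qquad\ell(S,z)=\frac3{4m}\sum_{j\in S}z(j).
\]
Thus the loss of a list is the average loss of its members minus $1/4$.

\paragraph*{Part 1.} Use $O(\ln(Q/\alpha))$ examples to estimate the mean of every coordinate within $1/10$, with failure probability at most $\alpha/2$. Let $S$ consist of the $m$ concepts with the smallest estimates. Suppose the estimates are accurate and $S$ contains no optimal concept. Then each member of $S$ has mean within $1/5$ of the smallest mean. So the list $S$ has excess error at most $3/20-1/4<0$.

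Hence, with probability at least $1-\alpha/2$, either $S$ or one of its members has excess error at most $0$. Run ERM over these $m+1$ candidates on $O(\ln(m)/\alpha^2)$ fresh examples. This loses at most $\alpha/2$ in expectation. The total sample size is $O(\ln(1/\alpha)/\alpha^2)$.

\paragraph*{Part 2.} Run the exponential mechanism over $\C$ with score $\err_{\z}$. With $O(\ln(Q)/(\alpha\varepsilon))=O(1/(\alpha^2\varepsilon))$ examples, its expected empirical excess error is at most $\alpha/2$. By Lemma~\ref{lem:dpgen}, its gap is at most $e^\varepsilon-1\le\alpha/2$.

\paragraph*{Part 3.} Let $\A$ be $1$-DP with sample size $n\le1/(1000b^2\alpha^3)$. Choose a uniformly random set $V\subseteq\C$ of size $2^L$ and a uniformly random $j^*\in V$. Let $\D$ have independent coordinates, with mean $1$ outside $V$, mean $1/2$ on $V\setminus\{j^*\}$, and mean $1/2-4b\alpha$ at $j^*$. The best concept is $j^*$, with error $5/8-3b\alpha$.

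Call a list heavy if more than $m/12$ of its members lie in $V$. A list that is not heavy has error at least $11/16$. So every output other than $j^*$ or a heavy list has excess error at least $3b\alpha$.

By Hoeffding's inequality for sampling without replacement, a fixed list is heavy with probability at most $\exp(-2m(1/12-1/100)^2)\le e^{-m/100}$. By privacy, the probability of any event on the actual dataset is at most $e^n$ times its probability on one fixed dataset. On that dataset the output is independent of $V$. So $\A$ outputs a heavy list with probability at most $e^{n-m/100}$, which is below $\alpha/4$ for small $\alpha$.

A coin with mean $1/2-v$ has KL divergence at most $4v^2$ from a fair coin. By~\eqref{eq:comp},
\[
I(j^*;\z\mid V)\le4n(4b\alpha)^2\le0.064L .
\]
Fano's inequality shows that $\A$ outputs $j^*$ with probability at most $(0.064L+\ln2)/(L\ln2)$. This is at most $1/4$ for small $\alpha$.

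Thus the excess error is at least $3b\alpha$ with probability at least $1/2$. It is negative only for heavy lists, and it is always at least $-1$. Its expectation, averaged over the choice of $\D$, is therefore at least $3b\alpha/2-\alpha/4>b\alpha$. So $\A$ is not a $b\alpha$-learner.
\end{proof}

\end{document}
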